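\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,hyperref}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Anytime Sign Identification:\\ All Attainable Error Exponents in Thresholding Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a thresholding bandit, the expected number of misclassified arms decays exponentially with the budget, at a rate that depends on the algorithm and on the gaps. We determine all the functions of the gaps that an anytime algorithm can guarantee as its rate. The result holds for any number of arms and for symmetric exponential families, including Gaussian arms and Bernoulli arms with threshold $1/2$. The answer is one explicit inequality: the usual change-of-measure condition, corrected for the possibility that later samples undo the evidence collected on an arm. A greedy algorithm attains every function that satisfies it. Solving the inequality gives the exact advantage of anytime adaptive sampling over the non-adaptive oracle for every gap vector. Knowing the budget in advance improves Gaussian exponents by a factor of at most $4/3$. It can improve them strictly, as we show by computing the optimum for two arms with known gaps and known budget.
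\end{abstract}

\section{Introduction and related work}

A thresholding bandit algorithm shares $T$ samples between $K$ distributions and then reports on which side of a threshold each mean lies \cite{locatelli,tao}. Its expected number of errors behaves like $e^{-\rho T}$, and the basic question is how large the exponent $\rho$ can be.

Consider Gaussian arms with threshold $0$, normalized gaps $\Delta_k=|\mu_k|/\sqrt{2\sigma^2}$, and $H=\sum_k\Delta_k^{-2}$. The best fixed allocation, computed from the gaps, has exponent $1/H$. Ouhamma, Degenne, Gaillard and Perchet \cite{ouhamma} prove an exponent $1/(4H)$ for the index algorithms APT, LSA and FWT, and show that no algorithm exceeds $4/H$ for all signs of the means. In their experiments adaptive algorithms do much better than the non-adaptive oracle, and they ask for a theory of what adaptivity brings.

A single constant cannot settle this question, because the exponent is a function of the gaps, and raising it on some instances lowers it on others. A full answer must describe the set of all functions $\Delta\mapsto R(\Delta)$ that one algorithm can guarantee. We give that description for \emph{anytime} algorithms, whose sampling rule does not use $T$. This class contains all the index algorithms of \cite{ouhamma}.

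For Gaussian arms, $R$ can be guaranteed if and only if $R(\Delta)\le\min_k\Delta_k^2$ and, for every $\lambda\in[0,\infty)^K$, some probability vector $w$ satisfies
\begin{equation}\label{eq:gauss}
\sum_{k\ne j}w_k(\lambda_k-\Delta_k)^2+w_j\Big(\lambda_j^2+2\lambda_j\sqrt{\Delta_j^2-R(\Delta)}+\Delta_j^2\Big)\ \ge\ R(\Delta)
\qquad\text{for all }\Delta\text{ and }j .
\end{equation}
Replacing the square root by $\Delta_j$ gives the classical change-of-measure condition, which is necessary but not sufficient.

\subsection{Contributions}

\textbf{An exact characterization~~}
Theorem~\ref{thm:main} proves this equivalence for symmetric exponential families and for an arbitrary set of candidate gap vectors. It therefore covers known, partly known and unknown gaps. No regularity of $R$ is assumed. Necessity rests on a new inequality that bounds a statistic of the current data by the algorithm's future error probabilities (Lemma~\ref{lem:reversal}). Sufficiency follows by greedy descent on a potential built from the same statistic (Theorem~\ref{thm:upper}).

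\textbf{The value of adaptivity~~}
When the gaps are known, the criterion reduces to a scalar equation and an index algorithm is optimal (Theorem~\ref{thm:known}). For Gaussian arms the best anytime exponent solves
\begin{equation}\label{eq:rstar}
\frac1{r^\star}=\sum_{k=1}^K\Big(\Delta_k+\sqrt{\Delta_k^2-r^\star}\Big)^{-2}.
\end{equation}
This locates it exactly between the values $1/H$ and $4/H$ of \cite{ouhamma}.

\textbf{The value of the horizon~~}
Whatever can be guaranteed with $T$ known can be guaranteed without it after multiplying the exponent by $2/3$, or by $3/4$ for Gaussian arms (Corollary~\ref{cor:horizon}). The criterion thus also solves the known-horizon problem up to these factors, for every benchmark. For two Gaussian arms with known gaps we solve that problem exactly (Theorem~\ref{thm:two}). Knowing $T$ helps if and only if the two gaps differ.

\subsection{Additional related work}

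\textbf{Exponents with a fixed budget~~}
With fixed confidence, the change-of-measure bound is asymptotically attained on all instances at once \cite{garivier}. With a fixed budget, best-arm identification has no uniformly optimal algorithm in general \cite{degenne,goldberger}. The work closest to ours is that of Komiyama, Tsuchiya and Honda \cite{kth}, also on best-arm identification. They give a one-shot necessary condition, extended to general identification tasks in \cite{degenne}. They also express the optimal minimax rate as a limit of games with an unbounded number of stages. Komiyama, Jang and Honda \cite{kjh} show that the one-shot value is tight within a factor $2$, and give an anytime algorithm that is optimal within a constant factor. For sign identification, our condition is both one-shot and exact. We know of no earlier explicit description of the attainable exponents for this problem.

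\textbf{Controlled sensing, feedback codes and potentials~~}
For finitely many hypotheses, \cite{nav} bounds the exponent of adaptive tests from both sides and shows that adaptivity can help. The idea of an unfavorable trajectory with two phases goes back to Berlekamp's analysis of codes with feedback \cite{berlekamp}. In fact, for two Bernoulli arms with equal gaps, our $r^\star$ coincides with his zero-rate exponent. The upper bound is in the spirit of approachability with exponential potentials \cite{blackwell,cbl}. Sampling the arm with the smallest normalized absolute sum was proposed for nested simulation in \cite{broadie}. Our analysis of weighted versions of that rule builds on the last-switch observation of \cite{ouhamma}.

\section{Preliminaries}

Let $\nu_0$ be a symmetric, non-degenerate distribution on $\R$ such that $\psi(\xi)=\log\int e^{\xi x}\nu_0(dx)$ is finite for all $\xi\in\R$. Put $\nu_\xi(dx)=e^{\xi x-\psi(\xi)}\nu_0(dx)$. The function $\psi$ is even and strictly convex, with $\psi(0)=0$. The mean $\psi'(\xi)$ of $\nu_\xi$ has the sign of $\xi$, and
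\[
d(\lambda,\xi):=\mathrm{KL}(\nu_\lambda,\nu_\xi)=\psi(\xi)-\psi(\lambda)-\psi'(\lambda)(\xi-\lambda).
\]
There are $K\ge2$ arms. Arm $k$ has distribution $\nu_{s_k\Delta_k}$, with \emph{sign} $s_k\in\{-1,1\}$ and \emph{gap} $\Delta_k>0$.

The \emph{Gaussian case} is $\nu_0=\mathcal N(0,2)$, where $\psi(\xi)=\xi^2$ and $d(\lambda,\xi)=(\lambda-\xi)^2$. Gaussian arms with known variances and thresholds reduce to it by affine maps, and $\Delta_k$ is then the normalized gap of the introduction. Bernoulli arms with threshold $1/2$ correspond to $\psi=\log\cosh$.

In round $t$ the algorithm pulls an arm $i_t$, possibly at random, and observes $X_t$. Let $N_{k,t}$ be the number of pulls of arm $k$ after $t$ rounds and $S_{k,t}$ the sum of its rewards. An anytime algorithm has a single sampling rule and outputs signs $\hat s_T$ after every round $T$. A \emph{known-horizon} algorithm may use a different sampling rule for each $T$. In both cases we write $\P_\xi$ for the law under the parameter vector $\xi\in\R^K$, and set
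\[
p_T(\Delta)=\max_{s\in\{-1,1\}^K}\P_{s\Delta}(\hat s_T\ne s),
\qquad
\rho(\Delta)=\liminf_{T\to\infty}-\frac1T\log p_T(\Delta).
\]
The expectation of a loss $\sum_k a_k\mathbb I\{\hat s_{k,T}\neq s_k\}$ with positive costs is within constant factors of the error probability. So $\rho$ is also the exponent of the number of errors, of its weighted versions and of the sum-of-gaps loss of \cite{ouhamma}.

A \emph{profile} is a function $R:\D\to(0,\infty)$ on a nonempty set $\D\subseteq(0,\infty)^K$. It is \emph{attainable} if some anytime algorithm has $\rho\ge R$ on $\D$.

\subsection{The benchmark: the one-shot condition}

Let $\Sigma_K$ be the probability simplex. For $w\in\Sigma_K$, $\lambda\in[0,\infty)^K$ and $b\ge0$, define
\[
G_j(w,\lambda,\Delta;b)=\sum_{k=1}^K w_k\,d(\lambda_k,\Delta_k)+w_j\,\psi'(\lambda_j)(\Delta_j+b).
\]
For $b=\Delta_j$, this is the divergence per round from $\lambda$ to the instance $\Delta$ with the sign of arm $j$ flipped. The following bound is a version of results in \cite{kth,degenne}.

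\begin{proposition}\label{prop:oneshot}
If a known-horizon algorithm has $\rho\ge R$ on $\D$, then
\begin{equation}\label{eq:oneshot}
\forall\lambda\in[0,\infty)^K\ \ \exists w\in\Sigma_K\ \ \forall\Delta\in\D,\ j\in[K]:\qquad G_j(w,\lambda,\Delta;\Delta_j)\ge R(\Delta).
\end{equation}
Moreover, \eqref{eq:oneshot} implies $R(\Delta)\le\min_k\psi(\Delta_k)$.
\end{proposition}

\subsection{A good algorithm must allow for reversals}

For $x>0$ and $0\le r\le\psi(x)$, define $\beta(x,r)\in[0,x]$ by
\[
\psi(\beta(x,r))=\psi(x)-r .
\]
In the Gaussian case $\beta(x,r)=\sqrt{x^2-r}$. Our main result is the following.

\begin{theorem}\label{thm:main}
A profile $R$ is attainable if and only if $R(\Delta)\le\min_k\psi(\Delta_k)$ on $\D$ and
\begin{equation}\label{eq:criterion}
\forall\lambda\in[0,\infty)^K\ \ \exists w\in\Sigma_K\ \ \forall\Delta\in\D,\ j\in[K]:\qquad
G_j\big(w,\lambda,\Delta;\beta(\Delta_j,R(\Delta))\big)\ge R(\Delta).
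\end{equation}
\end{theorem}

The role of $\beta=\beta(x,r)$ can be read from the identity
\begin{equation}\label{eq:identity}
d(\lambda,x)=r+d(\lambda,\beta)-\psi'(\lambda)(x-\beta).
\end{equation}
Suppose that an arm with parameter $-x$ has a misleading sum $S>0$, and that its next rewards look like samples of $\nu_{-\beta}$. The sum returns to zero after about $S/\psi'(\beta)$ pulls, and the sign is then undecidable. Each of these pulls raises the required log-confidence by $r$, but costs only $d(\beta,x)=r-\psi'(\beta)(x-\beta)$ in log-probability. The algorithm must therefore hold a reserve of $(x-\beta)S$. This reserve is the difference between \eqref{eq:oneshot} and \eqref{eq:criterion}, and the theorem says that there is no other obstruction.

To make the reserve precise, fix $\Delta$ and $j$, and let
\begin{equation}\label{eq:Y}
Y_t(b)=\exp\Big(\sum_{k\ne j}\Delta_kS_{k,t}-b\,|S_{j,t}|-\sum_{k=1}^KN_{k,t}\psi(\Delta_k)\Big).
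\end{equation}
The Neyman--Pearson bound gives $\E_0Y_t(\Delta_j)\le2p_t(\Delta)$. The errors at later times control a larger statistic.

\begin{lemma}[Reversal inequality]\label{lem:reversal}
For every anytime algorithm, every $t\ge1$ and every $0<r\le\psi(\Delta_j)$,
\[
e^{rt}\,\E_0\,Y_t\big(\beta(\Delta_j,r)\big)\le2\sum_{u\ge t}e^{r(u+1)}p_u(\Delta).
\]
\end{lemma}

Appendix~\ref{app:lower} proves this lemma, Proposition~\ref{prop:oneshot} and the necessity part of Theorem~\ref{thm:main}.

\section{Algorithm and upper bound}

In this section $R$ satisfies the conditions of Theorem~\ref{thm:main}, and $\beta_k(\Delta)$ stands for $\beta(\Delta_k,R(\Delta))$. We first take $\D$ finite.

\subsection{Greedy descent on the reserves}

To each pair $(\Delta,j)\in\D\times[K]$ and each $\eps\in(0,1]$ we attach a smoothed version of the statistic of Lemma~\ref{lem:reversal},
\[
Z^{\Delta,j}_t(\eps)=\exp\Big(tR(\Delta)-\beta_j(\Delta)|S_{j,t}|-\sum_{k=1}^KN_{k,t}\psi(\Delta_k)\Big)\prod_{k\ne j}\cosh(\eps\Delta_kS_{k,t})^{1/\eps}.
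\]
The potential is the power mean of these statistics:
\begin{equation}\label{eq:potential}
\Phi_t(\eps)=\Big(\frac1{K|\D|}\sum_{\Delta,j}Z_t^{\Delta,j}(\eps)^\eps\Big)^{1/\eps}.
\end{equation}
Like the Frank--Wolfe method of \cite{ouhamma}, Algorithm~\ref{alg} descends greedily on a bound for the loss. It differs in keeping weights on all the candidate gaps rather than plugging in an estimate.

\begin{algorithm}[h]
\textbf{Inputs}: a finite set $\D$ and a profile $R$.\\[3pt]
For $t=1,2,\dots$, with $\eps_t=1/\sqrt t$:
\begin{itemize}[nosep,label={-},leftmargin=15pt]
\item let $\alpha$ be the distribution on $\D\times[K]$ with $\alpha(\Delta,j)\propto Z_{t-1}^{\Delta,j}(\eps_t)^{\eps_t}$;
\item set $\xi_j(\Delta,j)=-\beta_j(\Delta)$, and $\xi_k(\Delta,j)=\Delta_k\tanh(\eps_t\Delta_k|S_{k,t-1}|)$ for $k\ne j$;
\item pull $i_t\in\argmax_k g_k$, where $g_k=\E_\alpha[\psi(\Delta_k)]-\psi(\E_\alpha[\xi_k])$;
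\item output $\hat s_{k,t}=\sign(S_{k,t})$ for all $k$, with $\sign(0)=1$.
\end{itemize}
\caption{An anytime algorithm for a prescribed profile}\label{alg}
\end{algorithm}

\subsection{Error upper bound}

\begin{theorem}\label{thm:upper}
Let $R$ satisfy the conditions of Theorem~\ref{thm:main}. If $\D\subseteq(0,B]^K$ is finite, then for all $T\geq 1$ and $\Delta\in\D$, Algorithm~\ref{alg} satisfies
\[
p_T(\Delta)\le K\exp\Big(-TR(\Delta)+\big(2C_B+\log(2^KK|\D|)\big)\sqrt T\Big),
\]
where $C_B$ depends only on $B$ and $\nu_0$. For arbitrary $\D$, a variant that adds candidates over time has $\rho\ge R$ on $\D$.
\end{theorem}

The proof is in Appendix~\ref{app:upper} and has two steps.
\begin{enumerate}
\item Some arm always has $g_k\ge\E_\alpha[R(\Delta)]$. If the vector $\E_\alpha[\xi]$ is nonnegative, this follows from \eqref{eq:criterion} at $\lambda=\E_\alpha[\xi]$. If one of its coordinates is negative, it follows from the definition of $\beta$.
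\item Pulling such an arm multiplies $\E_0\Phi$ by at most $1+C_B\eps_t$, and $\E_0\Phi$ controls the error probabilities of all instances at once.
\end{enumerate}

The two halves of Theorem~\ref{thm:main} also identify the best exponent compatible with given limiting proportions. For any map $w:[0,\infty)^K\to\Sigma_K$, let $R_w(\Delta)$ be the largest $r\in[0,\min_k\psi(\Delta_k)]$ such that $G_j(w(\lambda),\lambda,\Delta;\beta(\Delta_j,r))\ge r$ for all $\lambda$ and $j$.

\begin{corollary}\label{cor:maps}
For every map $w$, some anytime algorithm has $\rho\ge R_w$ everywhere. Conversely, every anytime algorithm has $\rho\le R_w$ everywhere, where $w(\lambda)$ is any limit point of its proportions $(\E_\lambda N_{k,t}/t)_{k\in[K]}$.
\end{corollary}

The first claim is Theorem~\ref{thm:upper} on $\D=\{R_w>0\}$. The second is what the proof of necessity establishes.

\section{What do adaptivity and the horizon buy?}

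The results of this section are proved in Appendices~\ref{app:index} and~\ref{app:consequences}.

\subsection{Known gaps: the adaptive oracle}

The non-adaptive oracle has exponent $1/\sum_k\psi(\Delta_k)^{-1}$. Taking $\D=\{\Delta\}$ gives its adaptive counterpart.

\begin{theorem}\label{thm:known}
The largest value of $\rho(\Delta)$ over anytime algorithms is the unique $r^\star=r^\star(\Delta)$ in $(0,\min_k\psi(\Delta_k))$ such that, with $\beta_k=\beta(\Delta_k,r^\star)$,
\[
\sum_{k=1}^K\frac{\Delta_k-\beta_k}{\Delta_k+\beta_k}=1 .
\]
The algorithm that pulls an arm minimizing $(\Delta_k+\beta_k)|S_{k,t}|$ and outputs the empirical signs has $p_T(\Delta)=O(T^2e^{-r^\star T})$.
\end{theorem}

With equal gaps $\Delta_k=x$, the solution is $r^\star=\psi(x)-\psi\big(\frac{K-1}{K+1}x\big)$. In the Gaussian case the equation is \eqref{eq:rstar}, so the gain $r^\star H$ over the non-adaptive oracle always lies strictly between $1$ and $4$. It tends to $4$ when $\max_k\Delta_k^{-2}/H\to0$. For equal gaps it is $4K^2/(K+1)^2$, which is about $3.92$ on the $100$-arm instance simulated in \cite{ouhamma}.

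\subsection{Unknown gaps}

The adaptive oracle cannot be matched uniformly, even locally. Trade-offs between instances are therefore unavoidable.

\begin{corollary}\label{cor:noopt}
In the Gaussian case, $r^\star$ is not attainable on any nonempty open set of gap vectors.
\end{corollary}

Two Gaussian examples show how to use Corollary~\ref{cor:maps} when nothing is known about the gaps.
\begin{enumerate}[label=(\alph*)]
\item APT, LSA and FWT have limiting proportions $w_k\propto\lambda_k^{-2}$. For this map,
\[
R_w(\Delta)\le\frac{K-1}{K\,(H-\min_k\Delta_k^{-2})}\le\frac1H .
\]
The advantage of these algorithms over the oracle in the simulations of \cite{ouhamma} is thus not a gain in the exponent.
\item For the map $w_k=c/(c+\lambda_k^2)$, with $c$ chosen so that the weights sum to one,
\[
R_w(\Delta)\ge\frac1{H-\frac12\min_k\Delta_k^{-2}} .
\]
\end{enumerate}

\subsection{Known horizon}

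\begin{corollary}\label{cor:horizon}
Suppose that $R$ satisfies \eqref{eq:oneshot}, as it does whenever a known-horizon algorithm guarantees it. Then $\frac23R$ is attainable. In the Gaussian case, $\frac34R$ is attainable.
\end{corollary}

The factor cannot be raised to $1$.

\begin{theorem}\label{thm:two}
Take two Gaussian arms with gaps $\Delta_1\le\Delta_2$. The largest value of $\rho(\Delta)$ over known-horizon algorithms is
\[
r^\dagger=\begin{cases}\frac89(2\Delta_2-\Delta_1)(2\Delta_1-\Delta_2)&\text{if }\Delta_2\le\frac54\Delta_1,\\[2pt]
\Delta_1^2&\text{otherwise.}\end{cases}
\]
In the first case it is attained by pulling an arm minimizing $|S_{k,t}|+2\Delta_k(T-t)$. We have $r^\dagger=r^\star$ if $\Delta_1=\Delta_2$, and $r^\dagger>r^\star$ otherwise. The largest value allowed by \eqref{eq:oneshot} is $\Delta_1^2$.
\end{theorem}

For $\Delta_1<\Delta_2<\frac54\Delta_1$, the anytime optimum, the known-horizon optimum and the one-shot bound are therefore three different numbers.

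\section*{Discussion}

Theorem~\ref{thm:main} reduces questions about anytime exponents that depend on the gaps to checking one inequality. Three limitations remain. First, with a known horizon our answer is exact only in the setting of Theorem~\ref{thm:two}, and otherwise holds up to the factors of Corollary~\ref{cor:horizon}. Second, the proofs use the symmetry $\xi\mapsto-\xi$, so they do not cover Bernoulli arms with other thresholds, or profiles that depend on the signs. Third, the remainder in Theorem~\ref{thm:upper} is large, and the construction for infinite $\D$ is not meant to be practical. It would be useful to know which profiles simple index algorithms can attain.

\appendix

\section{Lower bounds}\label{app:lower}

Let $\F_t$ be generated by the internal randomness of the algorithm and the first $t$ rounds. On $\F_t$, the density of $\P_\xi$ with respect to $\P_0$ is
\[
\Lambda_t^\xi=\exp\Big(\sum_k\big(\xi_kS_{k,t}-N_{k,t}\psi(\xi_k)\big)\Big).
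\]
Fix $\Delta$ and $j$. Let $\P^\pm$ and $\Lambda^\pm$ refer to the instance with parameter $\pm\Delta_j$ on arm $j$ and $\Delta_k$ on each other arm $k$. Then $Y_t(\Delta_j)=\min(\Lambda_t^+,\Lambda_t^-)$, and hence
\begin{equation}\label{eq:np}
\E_0Y_t(\Delta_j)=\P^-(S_{j,t}>0)+\P^+(S_{j,t}\le0)\le\P^-(\hat s_{j,t}=1)+\P^+(\hat s_{j,t}=-1)\le2p_t(\Delta).
\end{equation}

\subsection{Change of measure}

\begin{lemma}\label{lem:jensen}
Let $\lambda\in[0,\infty)^K$, $b\ge0$ and $w^t_k=\E_\lambda N_{k,t}/t$. For every sampling rule,
\[
\log\E_0Y_t(b)\ge-t\,G_j(w^t,\lambda,\Delta;b)-b\sqrt{t\,\psi''(\lambda_j)} .
\]
\end{lemma}

\begin{proof}
By Jensen's inequality,
\[
\log\E_0Y_t(b)=\log\E_\lambda\frac{Y_t(b)}{\Lambda_t^\lambda}\ge\E_\lambda\Big[\log\frac{\Lambda_t^\Delta}{\Lambda_t^\lambda}-\Delta_jS_{j,t}-b|S_{j,t}|\Big].
\]
Under $\P_\lambda$, each $S_{k,t}-\psi'(\lambda_k)N_{k,t}$ is a centered martingale with variance at most $t\psi''(\lambda_k)$. The first term therefore has mean $-t\sum_kw_k^td(\lambda_k,\Delta_k)$, and $\E_\lambda S_{j,t}=tw_j^t\psi'(\lambda_j)$. Since $\psi'(\lambda_j)\ge0$, we also have $\E_\lambda|S_{j,t}|\le tw^t_j\psi'(\lambda_j)+\sqrt{t\psi''(\lambda_j)}$.
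\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:oneshot}]
Fix $\lambda$ and let $w$ be a limit point of $w^T$, computed with the sampling rule for horizon $T$. It does not depend on $\Delta$ or $j$. Lemma~\ref{lem:jensen} with $b=\Delta_j$, together with \eqref{eq:np}, gives $G_j(w,\lambda,\Delta;\Delta_j)\ge\rho(\Delta)$.

For the last claim, take $\lambda_j=0$ and $\lambda_k=\Delta_k$ for $k\neq j$. Then $G_j=w_j\psi(\Delta_j)\le\psi(\Delta_j)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:reversal}}

Write $\beta=\beta(\Delta_j,r)$, so that $\beta<\Delta_j$, and let $A=\{S_{j,t}>0\}$. Let $\xi_j=-\beta$ and $\xi_k=\Delta_k$ for $k\ne j$. For $u\ge t$, let $n_u$ count the pulls of arms other than $j$ in rounds $t+1,\dots,u$. Since $\psi(-\beta)=\psi(\Delta_j)-r$, on $A$ we have
\begin{equation}\label{eq:reverse}
e^{ru}\Lambda_u^-=e^{rt}\,Y_t(\beta)\,\frac{\Lambda_u^\xi}{\Lambda_t^\xi}\,\exp\big(rn_u-(\Delta_j-\beta)S_{j,u}\big).
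\end{equation}
Let $\tau$ be the first $u\ge t$ with $(\Delta_j-\beta)S_{j,u}\le rn_u$. On $A$ we have $\tau>t$, and $\tau=u$ implies $S_{j,u-1}>0$.

The time $\tau$ is finite $\P_\xi$-almost surely. Indeed, if arm $j$ is pulled finitely often, then $S_{j,u}$ is eventually constant while $n_u\to\infty$. Otherwise $S_{j,u}$ runs through a non-degenerate random walk with mean $\psi'(-\beta)\le0$, whose lower limit is $-\infty$.

As $\P_\xi$ and $\P_0$ are equivalent on $\F_t$, it follows that $\sum_{u>t}\E_0[(\Lambda_u^\xi/\Lambda_t^\xi)\,\mathbb I\{\tau=u\}\mid\F_t]=1$ on $A$. The last factor in \eqref{eq:reverse} is at least $1$ when $\tau=u$. Therefore
\[
e^{rt}\E_0[Y_t(\beta);A]\le\sum_{u>t}e^{ru}\,\E_0[\Lambda_u^-;A,\tau=u]\le\sum_{u\ge t}e^{r(u+1)}\,\P^-(S_{j,u}>0).
\]
The mirror argument, with $\xi_j=\beta$, gives
\[
e^{rt}\E_0[Y_t(\beta);S_{j,t}<0]\le\sum_{u\ge t}e^{r(u+1)}\,\P^+(S_{j,u}<0).
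\]
Finally, $\E_0[Y_t(\beta);S_{j,t}=0]=\P^+(S_{j,t}=0)$. Add the three contributions and apply \eqref{eq:np} at each time $u$. \qed

\subsection{Necessity in Theorem~\ref{thm:main}}

Let an anytime algorithm have $\rho\ge R$ on $\D$. Proposition~\ref{prop:oneshot} gives $R(\Delta)\le\min_k\psi(\Delta_k)$. Fix $\lambda$ and a limit point $w$ of $w^t$.

Let $\Delta\in\D$, $j\in[K]$ and $0<r<R(\Delta)$. The series $\sum_ue^{ru}p_u(\Delta)$ converges, so $e^{rt}\E_0Y_t(\beta(\Delta_j,r))$ is bounded in $t$ by Lemma~\ref{lem:reversal}. Lemma~\ref{lem:jensen}, along a subsequence on which $w^t\to w$, then gives $G_j(w,\lambda,\Delta;\beta(\Delta_j,r))\ge r$. Letting $r\uparrow R(\Delta)$ yields \eqref{eq:criterion}. \qed

\section{Error upper bound}\label{app:upper}

We prove Theorem~\ref{thm:upper}, and with it the sufficiency part of Theorem~\ref{thm:main}.

\subsection{Some arm is always informative enough}

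\begin{lemma}\label{lem:good}
Let $\alpha$ be any finitely supported distribution on $\D\times[K]$. Suppose that $\xi_j(\Delta,j)=-\beta_j(\Delta)$ and that $\xi_k(\Delta,j)\in[0,\Delta_k]$ for $k\ne j$. Put $m_k=\E_\alpha\xi_k$ and $g_k=\E_\alpha\psi(\Delta_k)-\psi(m_k)$. Then $\max_kg_k\ge\E_\alpha R(\Delta)$.
\end{lemma}

\begin{proof}
Suppose first that $m_k<0$ for some $k$. Every pair satisfies $\xi_k(\Delta,j)\ge-\beta_k(\Delta)$, so $|m_k|\le\E_\alpha\beta_k(\Delta)$. Since $\psi$ is even and convex,
\[
\psi(m_k)\le\E_\alpha\psi(\beta_k(\Delta))=\E_\alpha[\psi(\Delta_k)-R(\Delta)],
\]
which is the claim.

Otherwise, let $w$ be given by \eqref{eq:criterion} at $\lambda=m$. Set $\bar\xi_j(\Delta,j)=-\beta_j(\Delta)$ and $\bar\xi_k(\Delta,j)=\Delta_k$ for $k\ne j$. Condition \eqref{eq:criterion} for the pair $(\Delta,j)$ reads
\[
\sum_kw_k\Big(\psi(\Delta_k)-\psi(m_k)-\psi'(m_k)\big(\bar\xi_k(\Delta,j)-m_k\big)\Big)\ge R(\Delta).
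\]
Average over $\alpha$. Since $\psi'(m_k)\ge0$ and $\E_\alpha\bar\xi_k\ge m_k$, we get $\sum_kw_kg_k\ge\E_\alpha R(\Delta)$.
\end{proof}

\subsection{The potential grows slowly}

\begin{lemma}\label{lem:step}
If $\D\subseteq(0,B]^K$ is finite, Algorithm~\ref{alg} satisfies $\E_0[\Phi_t(\eps_t)\mid\F_{t-1}]\le(1+C_B\eps_t)\Phi_{t-1}(\eps_t)$.
\end{lemma}

\begin{proof}
Write $\eps=\eps_t$, $k=i_t$, $S=S_{k,t-1}$ and $X=\sign(S)X_t$. Under $\P_0$, given $\F_{t-1}$, the variable $X$ has law $\nu_0$. We have $|S+X_t|\ge|S|+X$, and, with $\theta=\tanh(\eps\Delta_k|S|)$,
\[
\frac{\cosh(\eps\Delta_k(S+X_t))}{\cosh(\eps\Delta_kS)}=\frac{1+\theta}2e^{\eps\Delta_kX}+\frac{1-\theta}2e^{-\eps\Delta_kX}.
\]
Draw an auxiliary pair $(\Delta,j)$ from $\alpha$. Let $\zeta=-\beta_k(\Delta)$ if $j=k$. If $j\neq k$, let $\zeta=\pm\Delta_k$ with probabilities $(1\pm\theta)/2$. Write $\tilde\E$ for the expectation over $(\Delta,j,\zeta)$ with $X$ fixed. Then $\tilde\E\zeta=m_k$, and the two relations above give
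\[
\Big(\frac{\Phi_t(\eps)}{\Phi_{t-1}(\eps)}\Big)^\eps\le\tilde\E e^{\eps U},\qquad U=\zeta X-\psi(\Delta_k)+R(\Delta).
\]
The variable $U$ is at most $B|X|$ and lies in an interval of length $V=2B|X|+\psi(B)$. By Hoeffding's lemma and the trivial bound,
\[
\tfrac1\eps\log\tilde\E e^{\eps U}\le\tilde\E U+\min(\eps V^2/8,\,V).
\]
Using $e^x\le1+xe^x$, we obtain
\[
\frac{\Phi_t(\eps)}{\Phi_{t-1}(\eps)}\le e^{\tilde\E U}+\frac\eps8V^2e^{B|X|+V}.
\]
Now integrate over $X$. The first term gives $\exp(\E_\alpha R(\Delta)-g_k)$, which is at most $1$ by Lemma~\ref{lem:good} and the choice of $k$. The second gives $\eps C_B$, where $C_B=\frac18\E_{X\sim\nu_0}[V^2e^{B|X|+V}]<\infty$.
\end{proof}

\subsection{Finite sets of candidates}

For $s\in\{-1,1\}^K$, let
\[
Z_t^{\Delta,j,s}=\exp\Big(tR(\Delta)+\sum_{k\ne j}s_k\Delta_kS_{k,t}-\beta_j(\Delta)|S_{j,t}|-\sum_kN_{k,t}\psi(\Delta_k)\Big).
\]
Expanding the hyperbolic cosines shows that $\Phi_t(\eps)$ is the power mean of order $\eps$ of these numbers, over uniform $(\Delta,j,s)$. Hence $\Phi_t(\eps)$ is nondecreasing in $\eps$. Since $\eps_t$ decreases and $\Phi_0=1$, Lemma~\ref{lem:step} gives
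\[
\E_0\Phi_T(\eps_T)\le\exp\Big(C_B\sum_{t\le T}\eps_t\Big)\le e^{2C_B\sqrt T}.
\]
If $\hat s_{j,T}\ne s_j$, then $s_j\Delta_jS_{j,T}=-\Delta_j|S_{j,T}|\le-\beta_j(\Delta)|S_{j,T}|$. On that event,
\begin{equation}\label{eq:domination}
\Lambda_T^{s\Delta}\le e^{-TR(\Delta)}Z_T^{\Delta,j,s}\le e^{-TR(\Delta)}\,(2^KK|\D|)^{\sqrt T}\,\Phi_T(\eps_T).
\end{equation}
Taking expectations under $\P_0$ and summing over $j$ proves the first part of Theorem~\ref{thm:upper}.

\subsection{Arbitrary sets of candidates}

The graph of $R$ is a subset of $\R^{K+1}$, so it is separable. Choose $\Delta^1,\Delta^2,\ldots\in\D$ such that the points $(\Delta^n,R(\Delta^n))$ are dense in it. Let $B_n$ bound the coordinates of $\Delta^1,\dots,\Delta^n$. Choose integers $0=t_1<t_2<\cdots$ with $t_n\ge\max(2^n,C_{B_n}^4)$ for $n\ge2$, and call $n$ active in the rounds $t>t_n$. Replace \eqref{eq:potential} by
\[
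\Phi_t(\eps)=\Big(\sum_{n\text{ active}}\sum_j\frac{2^{-n}}K\big(c_nZ_t^{\Delta^n,j}(\eps)\big)^\eps\Big)^{1/\eps},
\]
and take $\alpha$ proportional to the summands.

Here $c_1=1$. For $n\geq2$, the constant $c_n\in(0,1]$ is small enough that activating $n$ at most doubles $\E_0\Phi_{t_n}(\eps_{t_n})$. Such a constant exists by dominated convergence, since the first $t_n$ rounds do not depend on $c_n$ and the rewards have all exponential moments.

Lemma~\ref{lem:good} holds for every $\alpha$, so the proof of Lemma~\ref{lem:step} is unchanged, with $B=B_n$ when $n$ candidates are active. The potential is still a power mean, with the missing mass placed on the value $0$, so it is still monotone in $\eps$. For $n\ge2$ and $t>t_n$ we have $C_{B_n}\eps_t\le t^{-1/4}$, and there are $O(\log T)$ activations before round $T$. Hence $\log\E_0\Phi_T(\eps_T)\le O(T^{3/4})$.

For $T>t_n$, inequality \eqref{eq:domination} holds at $\Delta^n$ with $c_n^{-1}(2^{K+n}K)^{\sqrt T}$ as its middle factor. Thus $\rho(\Delta^n)\ge R(\Delta^n)$ for every $n$.

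It remains to pass to limits. For $q>1$, parameter vectors $\xi,\xi'$ and $A\in\F_T$, H\"older's inequality gives
\[
\P_\xi(A)\le\Big(\E_{\xi'}\big[(\Lambda_T^\xi/\Lambda_T^{\xi'})^q\big]\Big)^{1/q}\,\P_{\xi'}(A)^{1-1/q}\le e^{T\eta/q}\,\P_{\xi'}(A)^{1-1/q},
\]
where $\eta=\max_k\{\psi(q\xi_k+(1-q)\xi_k')-q\psi(\xi_k)-(1-q)\psi(\xi_k')\}$. The second step uses $(\Lambda_T^\xi)^q(\Lambda_T^{\xi'})^{1-q}\le e^{T\eta}\Lambda_T^{q\xi+(1-q)\xi'}$. For fixed $q$, we have $\eta\to0$ as $\xi'\to\xi$.

Given $\Delta\in\D$, apply this with $\xi=s\Delta$ and $\xi'=s\Delta^n$, along indices $n$ for which $(\Delta^n,R(\Delta^n))\to(\Delta,R(\Delta))$. We get $\rho(\Delta)\ge(1-1/q)R(\Delta)$. Let $q\to\infty$. \qed

\section{Index algorithms for known gaps}\label{app:index}

The next lemma covers the algorithms of both Theorem~\ref{thm:known} and Theorem~\ref{thm:two}.

\begin{lemma}\label{lem:index}
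Fix $\Delta$, a number $0<r\le\min_k\psi(\Delta_k)$, and numbers $b_k\in[0,\Delta_k]$. Put
\[
\beta_k=\beta(\Delta_k,r),\qquad\kappa_k=\frac{\Delta_k-\beta_k}{\Delta_k+b_k},\qquad\gamma_k=\psi(\Delta_k)-\psi(b_k).
\]
Assume that $\sum_k\kappa_k=1$ and $\sum_k\kappa_k\gamma_k=r$. Assume also that $K=2$ or that all the $\gamma_k$ are equal. Consider the algorithm that outputs the empirical signs and pulls in round $t+1$ an arm minimizing
\[
I_{k,t}=(\Delta_k+b_k)|S_{k,t}|+(T-t)\gamma_k .
\]
Then $p_T(\Delta)=O(T^2e^{-rT})$.
\end{lemma}

\begin{proof}
Let $B=\max_k\Delta_k$ and $V_u=2B\max_{t\le u}|X_t|+\psi(B)$. Let $\mathcal B_u$ be the event that the indices $I_{1,u},\dots,I_{K,u}$ are within $V_u$ of each other. Define $i_{T+1}$ by the same rule as the other pulls, and call $u\in[T]$ a switch if $i_{u+1}\ne i_u$.

\emph{The event $\mathcal B_u$ holds at every switch $u$.} If $K=2$, the index of $i_u$ minus that of $i_{u+1}$ goes from nonpositive to nonnegative in round $u$. It changes by at most $V_u$ in that round, which gives the claim.

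If the $\gamma_k$ are equal, drop the common term from the indices. Then only the index of the pulled arm changes, and that arm is a minimizer. The second smallest index is therefore nondecreasing in time. At a switch $u$, the minimizer $i_{u+1}$ was not pulled in round $u$. Its index is thus at least the second smallest index at time $u-1$, and hence at least every earlier minimum. On the other hand, every index at time $u$ is either zero or at most $V_u$ above an earlier minimum. This gives the claim.

\emph{Reduction to the last switch.} Let $u$ be the last switch. If there is none, take $u=T$. In that case the unpulled arms have index $0$ at time $T$, and so does the pulled arm, which is still a minimizer. In both cases $\mathcal B_u$ holds and $i_{u+1}=\dots=i_{T+1}$. Define
\[
W_t^j=\exp\Big(\sum_k\big(\Delta_k|S_{k,t}|-N_{k,t}\psi(\Delta_k)\big)-I_{j,t}\Big).
\]
If $\hat s_{l,T}\neq s_l$ for some arm $l$, then $\Lambda_T^{s\Delta}\le W_T^j$ for $j=i_{T+1}$, because $2\Delta_l|S_{l,T}|\ge I_{l,T}\ge I_{j,T}$. When arm $j$ is pulled in round $t$,
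\[
W^j_t/W^j_{t-1}\le\exp\big(-b_j\sign(S_{j,t-1})X_t-\psi(b_j)\big),
\]
and the right side has conditional mean $1$ under $\P_0$. Summing over the values of $u$ and $j$ gives
\[
p_T(\Delta)\le\sum_{u=1}^T\sum_{j=1}^K\E_0[W_T^j;\ \mathcal B_u,\ i_t=j\text{ for }u<t\le T]\le\sum_{u=1}^T\sum_{j=1}^K\E_0[W_u^j;\mathcal B_u].
\]

\emph{The bound on $\mathcal B_u$.} On this event,
\[
I_{j,u}\ge\sum_k\kappa_kI_{k,u}-V_u=\sum_k(\Delta_k-\beta_k)|S_{k,u}|+(T-u)r-V_u .
\]
Since $\psi(\Delta_k)=\psi(\beta_k)+r$, it follows that
\[
W_u^j\le e^{V_u-rT}\exp\Big(\sum_k\big(\beta_k|S_{k,u}|-N_{k,u}\psi(\beta_k)\big)\Big)\le e^{V_u-rT}\sum_{s\in\{-1,1\}^K}\Lambda_u^{s\beta}.
\]
Finally, $\E_{s\beta}e^{V_u}\le e^{\psi(B)}\sum_{t\le u}\E_{s\beta}e^{2B|X_t|}=O(T)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:known}}

For $0\le r\le\min_k\psi(\Delta_k)$, write $\beta_k=\beta(\Delta_k,r)$ and $\kappa_k(r)=(\Delta_k-\beta_k)/(\Delta_k+\beta_k)$. The sum $\sum_k\kappa_k(r)$ is continuous and strictly increasing. It is $0$ at $r=0$ and exceeds $1$ at the right endpoint, so $r^\star$ is well defined.

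Apply Lemma~\ref{lem:index} with $r=r^\star$ and $b_k=\beta_k$. All the $\gamma_k$ equal $r^\star$, so the sampling rule does not depend on $T$, and it has the stated error bound.

Suppose that some $r>r^\star$ is attainable. Lowering it if necessary, we may assume $r<\min_k\psi(\Delta_k)$, so that all $\beta_k>0$. Let $w$ be given by \eqref{eq:criterion} at $\lambda=(\beta_k)_k$, and put $x_k=w_k\psi'(\beta_k)(\Delta_k+\beta_k)$. These numbers are nonnegative and not all zero. By \eqref{eq:identity}, condition \eqref{eq:criterion} becomes
\begin{equation}\label{eq:x}
x_j\ge\sum_k\kappa_k(r)\,x_k\qquad\text{for all }j.
\end{equation}
Multiply by $\kappa_j(r)$ and sum over $j$. This gives $\sum_j\kappa_j(r)\le1$, which contradicts $r>r^\star$. \qed

\subsection{Proof of Theorem~\ref{thm:two}}

Assume first that $\Delta_2\le\frac54\Delta_1$. Set
\[
\delta_1=\tfrac23(2\Delta_2-\Delta_1),\qquad\delta_2=\tfrac23(2\Delta_1-\Delta_2),\qquad c=\delta_1+\delta_2,\qquad r=2\delta_1\delta_2=r^\dagger .
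\]
Then $\Delta_k=\delta_{3-k}+\delta_k/2$. The numbers $\beta_k=\Delta_k-\delta_k=\delta_{3-k}-\delta_k/2$ are nonnegative and satisfy $\Delta_k^2-\beta_k^2=r$. Put $b_k=\delta_k/2$, so that $\Delta_k+b_k=c$.

\paragraph{The exponent $r^\dagger$ is attained.}
In Lemma~\ref{lem:index} we have $\kappa_k=\delta_k/c$ and $\gamma_k=c\,\delta_{3-k}=c(2\Delta_k-c)$. Its assumptions hold, and its indices rank the arms in the same way as $|S_{k,t}|+2\Delta_k(T-t)$.

If $\Delta_2>\frac54\Delta_1$, let $a=5\Delta_1/(4\Delta_2)$. Replace each reward $X$ of arm 2 by $aX+\sqrt{1-a^2}\,X'$, with an independent $X'\sim\mathcal N(0,2)$. This reduces the problem to $\Delta_2=\frac54\Delta_1$, where $r=\Delta_1^2$.

\paragraph{No larger exponent is possible.}
Proposition~\ref{prop:oneshot} gives $\rho\le\Delta_1^2$. We may therefore assume $\Delta_2<\frac54\Delta_1$, so that $\beta_1,\beta_2>0$. Choose positive numbers $n_1,n_2,m$ with sum $1$ and $n_k\beta_k=mb_k$. Call the first $\lceil n_kT\rceil$ rewards of arm $k$ its quota.

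For $j\in\{1,2\}$, define a law $\Q_j$ with independent rewards as follows. Within its quota, each arm $k$ has parameter $\beta_k$. After its quota, arm $j$ has parameter $-b_j$, and the other arm $l$ has parameter $\Delta_l$.

Let $A_j$ be the event that the arm other than $j$ is the first to complete its quota. For large $T$, exactly one of $A_1,A_2$ occurs by round $T$. The two laws agree until that moment, so $\Q_1(A_1)+\Q_2(A_2)=1$. Fix $j$ with $\Q_j(A_j)\ge1/2$, and let $\P^\pm$ be as in Appendix~\ref{app:lower}.

Under $\Q_j$, the log-density $\log(d\Q_j/d\P^\pm)$ on $\F_T$ is the sum of the divergences of the pulled rewards, plus a centered martingale with variance $O(T)$. On $A_j$, arm $j$ is pulled at most $(n_j+m)T$ times. The sum of divergences is then at most
\[
T\big(n_l\delta_l^2+n_j(\beta_j\mp\Delta_j)^2+m(b_j\pm\Delta_j)^2\big)+O(1).
\]
Since $n_j\beta_j=mb_j$, the coefficient of $T$ is the same for both signs, namely $n_1\delta_1^2+n_2\delta_2^2+mc^2$. It equals $r$, because
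\[
n_k(r-\delta_k^2)=2n_k\beta_k\delta_k=m\delta_k^2\qquad\text{and}\qquad m(r-c^2)=-m(\delta_1^2+\delta_2^2).
\]
By Chebyshev's inequality, there is a constant $C$ such that both log-densities are at most $rT+C\sqrt T$ with $\Q_j$-probability at least $1/4$. By \eqref{eq:np},
\[
2p_T(\Delta)\ge\E_{\Q_j}\min\Big(\frac{d\P^+}{d\Q_j},\frac{d\P^-}{d\Q_j}\Big)\ge\tfrac14e^{-rT-C\sqrt T}.
\]

\paragraph{Comparison with $r^\star$.}
If $\Delta_2\le\frac54\Delta_1$, the sum in Theorem~\ref{thm:known}, evaluated at $r^\dagger$, is $(\delta_1^2+\delta_2^2)/(2\delta_1\delta_2)$. This is at least $1$, with equality exactly when $\Delta_1=\Delta_2$. If $\Delta_2>\frac54\Delta_1$, then $r^\star<\Delta_1^2=r^\dagger$.

\paragraph{The one-shot value.}
By Proposition~\ref{prop:oneshot} it is at most $\Delta_1^2$. Let $r=\Delta_1^2$ and $\beta_k=\beta(\Delta_k,r)$. Given $\lambda$, choose $w$ such that $2w_k\psi'(\lambda_k)\Delta_k$ takes the same value $x\ge0$ for both arms. (If some $\lambda_k$ vanishes, put all the weight on that arm.) By \eqref{eq:identity},
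\[
G_j(w,\lambda,\Delta;\Delta_j)\ge r+x-x\sum_{k=1}^2\frac{\Delta_k-\beta_k}{2\Delta_k}\ge r .
\]
So \eqref{eq:oneshot} holds with $R(\Delta)=\Delta_1^2$. \qed

\section{Corollaries and examples}\label{app:consequences}

\subsection{Proof of Corollary~\ref{cor:horizon}}

Let $c\in(0,1)$ and $\beta=\beta(\Delta_j,cR(\Delta))$. Since $R(\Delta)\le\psi(\Delta_j)$, we have $\psi(\beta)\ge(1-c)\psi(\Delta_j)$. By convexity $\beta\ge(1-c)\Delta_j$, and in the Gaussian case $\beta\ge\sqrt{1-c}\,\Delta_j$. For $c=2/3$, respectively $c=3/4$, this gives $\Delta_j+\beta\ge2c\Delta_j$. With the vector $w$ of \eqref{eq:oneshot},
\[
G_j(w,\lambda,\Delta;\beta)\ge c\,G_j(w,\lambda,\Delta;\Delta_j)\ge cR(\Delta),
\]
and Theorem~\ref{thm:main} applies. \qed

\subsection{Proof of Corollary~\ref{cor:noopt}}

By the implicit function theorem, $r^\star$ and $f_k(\Delta)=\Delta_k+\sqrt{\Delta_k^2-r^\star(\Delta)}$ are smooth. Suppose that $r^\star$ is attainable on an open ball $\D$. Fix $\Delta\in\D$, and let $w$ be given by \eqref{eq:criterion} at $\lambda_k=\beta(\Delta_k,r^\star(\Delta))$.

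Then \eqref{eq:x} holds with positive coefficients $\kappa_k$ that sum to $1$. So all the $x_j=2w_j\lambda_jf_j(\Delta)$ equal some $x>0$, and all $K$ inequalities are tight. For each $j$, the function
\[
\Delta'\mapsto\sum_kw_k(\lambda_k-\Delta'_k)^2+2w_j\lambda_jf_j(\Delta')-r^\star(\Delta')
\]
is therefore nonnegative on $\D$ and zero at $\Delta$. Its gradient vanishes there, so $x\nabla\log f_j(\Delta)$ does not depend on $j$.

As $\Delta$ was arbitrary, the ratios $f_j/f_k$ are constant on $\D$. The numbers $\kappa_k=r^\star/f_k^2$ sum to $1$, so they are constant too. Since $\kappa_k$ determines $r^\star/\Delta_k^2$, the ratio $\Delta_1/\Delta_2$ is constant on an open ball, which is impossible. \qed

\subsection{The two allocation maps}

Write $h_k=\Delta_k^{-2}$ and, for a given $j$, $A=H-h_j$.

\paragraph{Example (a).}
Let all $\lambda_k>0$. Under $\P_\lambda$, the index of arm $k$ after $n$ pulls is almost surely $(1+o(1))n\lambda_k^2$ for APT, LSA and FWT, as defined in \cite{ouhamma}. Every arm is therefore pulled infinitely often. Comparing indices at the last pull of arm $k$ gives $N_{k,t}\lambda_k^2\le(1+o(1))N_{l,t}\lambda_l^2$ for all $k,l$. So the proportions converge to $w_k\propto\lambda_k^{-2}$.

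Take $\lambda_k=\frac{K-1}K\Delta_k$ for $k\ne j$, and let $\lambda_j\to\infty$. For any fixed $b$,
\[
G_j(w,\lambda,\Delta;b)\to\frac{(K-1)^2}{K^2A}\Big(\frac1{K-1}+1\Big)=\frac{K-1}{KA}.
\]
Choosing $j$ with the smallest $h_j$, which is at most $H/K$, gives both inequalities.

\paragraph{Example (b).}
If all $\lambda_k>0$, a unique $c>0$ makes the weights sum to one. If some $\lambda_l=0$, take $w_l=1$ and $c=0$. In both cases $z_k:=\sqrt{w_k}\lambda_k=\sqrt{c(1-w_k)}$. With $y_k=\sqrt{w_k}\Delta_k$, for every $b\ge0$,
\[
G_j(w,\lambda,\Delta;b)\ge\frac{w_j}{h_j}+M,\qquad M=z_j^2+\sum_{k\ne j}(y_k-z_k)^2 .
\]
We claim that $M\ge(1-w_j)^2/A$. This is clear if $w_j=1$. Otherwise let $v=\sum_{k\ne j}w_k\sqrt{(1-w_k)/(1-w_j)}$, so that $vz_j=\sum_{k\neq j}w_kz_k$. The Cauchy--Schwarz inequality gives $v^2\le\sum_{k\ne j}w_k(1-w_k)$, and then
\[
\Big(\sum_{k\ne j}w_ky_k\Big)^2=\Big(vz_j+\sum_{k\ne j}w_k(y_k-z_k)\Big)^2\le\Big(v^2+\sum_{k\ne j}w_k^2\Big)M\le(1-w_j)M .
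\]
By H\"older's inequality the left side is at least $(1-w_j)^3/A$, which proves the claim.

It remains to bound $w_j/h_j+(1-w_j)^2/A$. If $A\ge2h_j$, it is at least $1/A$. If $A<2h_j$, it is at least $1/h_j-A/(4h_j^2)\ge1/(h_j+A/2)$. Both $A$ and $h_j+A/2$ are at most $H-\frac12\min_kh_k$. Since this last quantity is at least $\max_kh_k$, its inverse is at most $\min_k\Delta_k^2$, and the stated bound on $R_w$ follows.

\end{document}
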